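# INCREMENTAL SUBGRADIENT METHODS WITHOUT BOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

Shor's normalized subgradient method needs no bound on the subgradients, but normalizing the components of a sum separately destroys the incremental method. We determine how much of the advantage of incremental methods survives without such a bound. We minimize a sum of $m$ convex functions over a compact convex set of radius $R$ in $\Re^n$, using component values and subgradients that arrive with delay at most $D$. The only quantitative hypothesis is local: for known $r$ and $\epsilon$, the maxima of the components over some ball of radius $r$, centered in the set, add up to at most the optimal value plus $\epsilon$. Let $\kappa=R/r\ge4$. Shor's method reaches accuracy $\epsilon$ in time of order $(m+D)\kappa^2$. We show that no deterministic method improves this order when $n\ge(m+D)\kappa^2$. We then give a randomized incremental method that takes time $(D+1)\kappa^2+m(\kappa\log 2n)^{2/3}$, up to powers of $\log\kappa$, however large the subgradients are. Once $n$ exceeds a polynomial in $m$, $D$ and $\kappa$, the better of these two methods is optimal up to a power of $\log\kappa$. The same bounds hold for finding an exact common point of $m$ convex sets, given by separation oracles, whose intersection contains such a ball.

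## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)=f_1(x)+\ldots+f_m(x)\\ \text{subject to} & x\in X,\end{array}\tag{1}$$

where the $f_i$ are convex, and $X\subset\Re^n$ is a nonempty compact convex set on which $\|x\|\le R$. We write $f^*$ for the optimal value, $\mathcal P_X$ for the projection on $X$, and $\log$ for the logarithm to base 2.

Nedić, Bertsekas, and Borkar [13] studied the asynchronous incremental iteration

$$x(t+1)=\mathcal P_X\left[x(t)-\alpha(t)g_{i(t)}(\tau(t))\right].$$

Each step uses a subgradient of one component, computed at most $D$ steps earlier, and the component is selected by a cyclic or a random rule. Their analysis requires a bound $C$ on the subgradients. Given such a bound and no delays, the random rule reaches accuracy $\epsilon$ in $O((mCR/\epsilon)^2)$ component evaluations. This is $m$ times less than the bound for the nonincremental method [12].

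The constant $C$ may be enormous, as with exponential costs or exact penalties. For the nonincremental method this does not matter. Shor's iteration [17]

$$x(t+1)=\mathcal P_X\left[x(t)-r\,g(t)/\|g(t)\|\right],\qquad g(t)\in\partial f(x(t)),\tag{2}$$

finds within $(R/r)^2+1$ iterations a point whose cost is at most the maximum of $f$ on the ball of radius $r$ around a minimizer (see also [6], [15]). The behavior of $f$ outside this ball is irrelevant.

As pointed out in [13], the same normalization fails for the incremental iteration, because it changes the weights of the components. For example, the normalized steps for $f_1(x)=2x$ and $f_2(x)=-x$ cancel. This raises the question of whether any method can combine the savings of the incremental approach with a local guarantee like Shor's.

We answer it under the componentwise form of Shor's local condition (Assumption 2.1). Let $\kappa=R/r\ge 4$, let one component be requested per unit of time, and let $n\ge(m+D)^3\kappa^{20}$.

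(a) For deterministic methods the optimal time is of order $(m+D)\kappa^2$. Thus no cyclic or adaptive deterministic rule improves on (2) by more than a constant factor.

(b) For randomized methods the optimal time is, within a factor $O((\log\kappa)^{5/3})$,

$$(D+1)\kappa^2+m\min\left\{\kappa^2,\ (\kappa\log n)^{2/3}\right\}.\tag{3}$$

Only the lower bounds need the restriction on $n$. For large $m$ and polynomial dimension, randomization therefore reduces the number of passes through the components from $\kappa^2$ to about $\kappa^{2/3}$. The size of the subgradients does not enter, even logarithmically. The dimension does enter, and a bound valid in all dimensions cannot improve on the order of Shor's.

The method behind (b) stores a slope for each of several groups of components, and normalizes the *difference* between a new subgradient and the stored slope. It produces a separate good point for each group. The main difficulty is to merge these points, since without a Lipschitz constant an arbitrarily small displacement may be arbitrarily costly. We bring their averages together by adjusting the sampling probabilities, and shrink the remaining discrepancy geometrically by feeding it back into later requests. A test with two random points then shows that a discrepancy somewhat smaller than $r/\sqrt n$ is harmless.

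Earlier rates for stochastic methods with unbounded subgradients rely on global growth conditions; see Grimmer [6], Mai and Johansson [11], and Kovalev [8]. Li, Zhao, Zhu, and So [10] treat normalized component steps when the components share a minimizer, with a bound involving the Lipschitz constant on a set containing all the iterates. To our knowledge, no order better than $m\kappa^2$ was known under a local hypothesis alone, apart from cutting plane bounds that are polynomial in $n$.

The closest results concern the maximum of $m$ globally Lipschitz functions. For that problem, with unit radius and Lipschitz constant, Carmon, Jambulapati, Jin, and Sidford [3] and Asi et al. [1] obtained the complexity $m\epsilon^{-2/3}+\epsilon^{-2}$ up to logarithms. Carmon and Hausler [2] extended it to distributionally robust objectives. Their methods use the Lipschitz bound to keep sampling weights stable on small balls, which is not possible here.

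Several of our ingredients are borrowed. Ascent on stored affine minorants is the mechanism of dual coordinate methods [9], [16], and clipping the difference from a stored gradient appears in [7]. Reweighting constraints goes back to Clarkson [5], and the balance between multiplicative weights and width reduction to Christiano et al. [4]. Our lower bounds use the random rotation technique of [14], [18], [19], and the idea from [3] of hiding the links of a chain in random components. The term $(D+1)\kappa^2$ of the lower bound is essentially known [19].

Sections 2 and 3 state the results for deterministic and random selection, respectively, and Section 3 describes the method. The corresponding proofs are in Sections 4 and 5.

## 2. Complexity Results for Deterministic Selection Rules

We allow $f_i:\Re^n\to(-\infty,\infty]$, and suppose that $f^*$ is finite. The *answer* to a request $(i,x)$, with $x\in\Re^n$, consists of $f_i(x)$ and a vector $g$:

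- If $f_i(x)<\infty$, then $g$ is a subgradient of $f_i$ at $x$.
- If $f_i(x)=\infty$, then $g$ is a unit vector such that $g'(y-x)\le0$ whenever $f_i(y)<\infty$.

We suppose that answers exist and are a fixed measurable function of $(i,x)$. Real-valued convex functions and indicator functions of closed convex sets are both covered.

A method may make one request at each time $t=1,\ldots,T$. The answer is available at time $t+D+1$ at the latest. At time $T+1$ the method outputs a point $x$, and it *succeeds* if $x\in X$ and $f(x)\le f^*+\epsilon$. Its computations and memory are unrestricted.

For $\delta\ge0$, let

$$f_i^\delta(x)=\sup_{\|v\|\le\delta}f_i(x+v),\qquad f^\delta(x)=\sum_{i=1}^mf_i^\delta(x).$$

**Assumption 2.1:** The method is given $X$, $R$, and positive scalars $r$ and $\epsilon$ with $\kappa=R/r\ge4$. There exists an unknown $u\in X$ such that

$$f^r(u)\le f^*+\epsilon.$$

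For real-valued components and any $\epsilon>0$, this holds for some $r>0$ by continuity. In particular, the inequality holds with $r=\epsilon/\sum_ic_i$ if each $f_i$ is $c_i$-Lipschitz on the ball of radius $r$ around a minimizer of (1).

Let $T_{\rm det}$ be the least $T$ for which some deterministic method succeeds on all problems satisfying Assumption 2.1, for all admissible answers and delays. It depends on $m$, $D$, $\kappa$, and $n$.

**Proposition 2.1:** We have $T_{\rm det}\le(m+D)(\kappa^2+1)$. If $n\ge(m+D)\kappa^2$, then

$$T_{\rm det}\ge(m+D)\lfloor\kappa^2/16\rfloor,$$

even when the components are real-valued.

## 3. Complexity Results for Random Selection Rules

Define $T_{\rm rand}$ in the same way for randomized methods, requiring success with probability at least $1/2$. Keeping the best result of $k$ independent runs reduces the failure probability to $2^{-k}$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Our main result is the following.

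**Proposition 3.1:** Let Assumption 2.1 hold. In every dimension $n$, the method described below succeeds with probability at least $1/2$ in time

$$O\Big((D+1)\kappa^2\log\kappa+m\big(\kappa\log(n\kappa)\big)^{2/3}(\log\kappa)^{5/3}\Big).$$

The next result shows that the better of this method and iteration (2) is optimal within a factor $O((\log\kappa)^{5/3})$.

**Proposition 3.2:** If $n\ge(m+D)^3\kappa^{20}$, then $T_{\rm rand}$ is at least an absolute constant times the quantity (3), even when the components are real-valued.

For indicator functions we obtain the complexity of convex feasibility.

**Corollary 3.1:** Consider finding a point of $X\cap C_1\cap\ldots\cap C_m$, where the closed convex sets $C_i$ are given by separation oracles and contain a common ball of radius $r$ centered in $X$. The upper and lower bounds of Props. 2.1, 3.1, and 3.2 hold for this problem, under the same conditions on $\kappa$ and $n$.

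Assumption 2.1 bounds a sum of maxima, whereas iteration (2) only needs a bound on the maximum of the sum. This strengthening cannot be dropped.

**Proposition 3.3:** Suppose that $f^r(u)$ is replaced by $\sup_{\|v\|\le r}f(u+v)$ in Assumption 2.1. If $n\ge m^3\kappa^{20}$, then randomized methods need time $\Omega(m\kappa^2)$, even without delays.

We now describe the method.

**Preparation.** Scale the variables and the costs so that $R=1$ and $\epsilon=2$. With an absolute constant $c_0$ specified in Section 5, set

$$\rho=\frac1{32\kappa},\qquad L=\left\lceil\log(c_0\kappa^2\sqrt n)\right\rceil,\qquad W=(\kappa L\log\kappa)^{2/3}.$$

If $W>\kappa^2$, use iteration (2). Otherwise set

$$M=\min\{m,\lfloor\kappa^2/W\rfloor\},\qquad\Delta=W^{-1/2},\qquad K=\lceil8\Delta(\log\kappa)/\rho\rceil.$$

Split the components into $M$ groups of size at most $\lceil m/M\rceil$. An *evaluation* of a group sum requests all its members at one point and waits for the answers. If all the values are finite, the answers are added. Otherwise the answer of an infinite member is used. This takes time at most $\lceil m/M\rceil+D$ and requires no knowledge of $D$.

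The method runs in stages. In each stage, $F_1,\ldots,F_M$ denote the group sums multiplied by a common factor in $(0,1]$, and $F$, $F^*$, $F_i^\delta$, $F^\delta$ are defined as for $f$.

**Models and steps.** A *model* is a list $h=(h_1,\ldots,h_M)$ of affine functions with $h_i\le F_i^{3\rho}$ on $\Re^n$. Let $s_i$ be the gradient of $h_i$, and define

$$\Phi(h)=\min_{x\in X}\Big\{\sum_ih_i(x)+\tfrac12\|x\|^2\Big\},\qquad z(h)=\mathcal P_X\Big[-\sum_is_i\Big].$$

The minimum is attained at $z(h)$. An affine function $a$ with gradient $g$ is *effective* for $h$ and $i$ if

$$a(z(h))-h_i(z(h))\ge\rho\max\{\|g-s_i\|,\rho\}.\tag{4}$$

A *step* toward $a$ is the update

$$h_i\ \leftarrow\ h_i+\frac{\rho}{\max\{\|g-s_i\|,\rho\}}\,(a-h_i).\tag{5}$$

**Visits.** Each index $i$ has an offset $e_i\in\Re^n$, specified below. A *visit* to $i$ from the model $h$ makes a copy $\tilde h$ of $h$ and repeats the following, with $y=z(\tilde h)$.

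1. If the original function $h_i$ is effective for $\tilde h$ and $i$, update $\tilde h$ by a step toward it and start again.
2. Otherwise perform a *test*. Draw a fresh $\xi$ uniformly from the sphere of radius $\rho$, and evaluate $F_i$ at $y+e_i\pm\xi$. Let $\hat y$ be the point with the larger value, let $g$ be the vector returned there, and put
$$a(x)=\begin{cases}F_i(\hat y)+g'(x-y)+\rho\|g\| & \text{if }F_i(\hat y)<\infty,\\ \tilde h_i(x)+\rho\big(g'(x-y)+\rho\big)&\text{if }F_i(\hat y)=\infty.\end{cases}\tag{6}$$
If $a$ is effective for $\tilde h$ and $i$, update $\tilde h$ by a step toward it and start again. Otherwise end the visit.

At the end of the visit, let $k_i$ be the number of steps taken, and let

$$y_i=z(\tilde h),\qquad d_i=\|y_i-z(h)\|,\qquad G_i=\Phi(\tilde h)-\Phi(h),\qquad\varphi_i=F_i(\hat y).$$

To *adopt* the visit is to replace $h$ by $\tilde h$.

**Stages.** A stage consists of $L$ blocks. Each block starts with weights $w_i=1$ and repeats the following iteration until $K$ records have been made. Let

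$$\pi_i=\frac13\left(\frac1M+\frac{w_i}{\sum_jw_j}+\frac{\|s_i\|}{\sum_j\|s_j\|}\right),\tag{7}$$

where the last fraction is taken to be $1/M$ if all $s_j$ vanish.

With probability $1-1/(2M)$, draw $i$ from $\pi$, visit it, and adopt the visit.

With probability $1/(2M)$, perform a *sweep*: visit every $i$, each time from the same model $h$. Abandon the sweep if its total number of steps exceeds $M$. A completed sweep is *quiet* if $\sum_i\pi_iG_i\le\rho^2/48$. Only quiet sweeps have an effect:

- If $d_i>\Delta$ for some $i$, adopt one such visit.
- Otherwise, *record* $z=z(h)$ and $y_1,\ldots,y_M$, and multiply each $w_i$ by $1+d_i/\Delta$.

The offsets are zero in the first block. In each later block, $e_i$ is $-2$ times the average of $y_i-z$ over the records of the preceding block. The stage returns its final model and the weighted average $\hat x$ of the recorded points $z$, where records in block $l$ have weight proportional to $2^{-l}$.

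**The complete method.** Start at $x=\mathcal P_X[0]$ and treat the unscaled group sums in turn, carrying $x$ from one to the next. While the answer for group $i$ at $x$ has infinite value or has $\|g\|\ge2/\rho^2$, replace $x$ by $\mathcal P_X[x-\rho g/\|g\|]$. Then let $h_i$ be the linearization of the group sum at $x$.

Put $J=\lceil\log(M/\rho^2)\rceil$, and multiply the functions and the model by $2^{-J}$. Run $J+1$ stages, doubling the functions and the model between consecutive stages. Output the point $\hat x$ of the last stage.

**Remark 3.1:** The method stores $O(M)$ vectors, with $M\le\kappa^{4/3}$. Apart from evaluations, a step costs one projection and $O(n)$ operations. Unlike the iteration of [13], the method uses function values, and it evaluates the components at distance up to $r/16$ from $X$. We have not tried to optimize the constants.

## 4. Proofs for Deterministic Selection Rules

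We first introduce the functions used for the lower bounds here and in Section 5. Let $X$ be the unit ball, $\epsilon=1$, and $r=1/\kappa$. Take an integer $N$ with $1\le N\le\kappa^2/16$, orthonormal vectors $v_1,\ldots,v_N$, and indices $\sigma_1,\ldots,\sigma_N\in\{1,\ldots,m\}$. Put

$$b=N^{-1/2},\qquad u=b\sum_kv_k,\qquad\gamma=2r/b\le\tfrac12.$$

For $x\in\Re^n$, write $x_k=v_k'x$, and let $x_0=b$. Define

$$f_i(x)=\frac2\tau\max\Big\{0,\ 4\|x\|-8,\ \max_{k:\,\sigma_k=i}c_k(x)\Big\},\tag{8}$$

where the pieces $c_k$ and the scalar $\tau$ are of one of two types:

- **Type I:** $c_k(x)=(1-\gamma)x_{k-1}-x_k-2\tau$, with $\tau=(1-\gamma)^Nb/(4N)$ and arbitrary $\sigma_k$.
- **Type II:** $c_k(x)=b/2-x_k-3k\tau$, with $\tau=b/(10N)$ and all $\sigma_k=1$.

Answers use the gradient of the first maximizing piece, in the order $0$, $4\|x\|-8$, $c_1$, $c_2,\ldots$.

**Lemma 4.1:** For both types, the following hold:

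(a) $f^r(u)=f^*=0$, so Assumption 2.1 is satisfied.

(b) If $|x_N|\le\tau$, then $f(x)\ge2$.

(c) If $\|x\|\ge5$, or if $|x_j|\le\tau$ for all $j\ge k$, then deleting $c_{k+1},\ldots,c_N$ changes no answer at $x$.

**Proof:** (a) If $\|x-u\|\le r$, then $\|x\|\le2$ and $|x_k-b|\le r$ for all $k$. Hence $c_k(x)\le-\gamma b+2r=0$ for type I, and $c_k(x)\le-b/2+r\le0$ for type II.

(b) It suffices to find $k$ with $c_k(x)\ge\tau$. For type I, telescoping gives

$$\sum_{k=1}^N(1-\gamma)^{N-k}c_k(x)\ge(1-\gamma)^Nb-x_N-2N\tau\ge N\tau,$$

and the coefficients lie in $(0,1]$. For type II, $c_N(x)\ge(5N-1-3N)\tau\ge\tau$.

(c) If $\|x\|\ge5$, then $c_j(x)\le1+2\|x\|<4\|x\|-8$ for all $j$. In the other case, let $j>k$. For type I we have $c_j(x)\le-\gamma\tau<0$. For type II we have $c_j(x)\le c_k(x)-\tau$, and the two pieces belong to the same component. **Q.E.D.**

**Proof of Prop. 2.1:** The upper bound is Shor's argument. Run (2) from $\mathcal P_X[0]$, using a separating vector when $f(x(t))=\infty$, and stopping if $g(t)=0$. Let $\hat g=g(t)/\|g(t)\|$.

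If $f(x(t))>f^r(u)$, then $f(x(t))>f(u+r\hat g)$, and so $\hat g'(x(t)-u)\ge r$. The step then decreases $\|x(t)-u\|^2$ by at least $r^2$. The initial distance is at most $R$, so the best of the first $\lfloor\kappa^2\rfloor+1$ iterates succeeds. Each iteration takes time at most $m+D$.

For the lower bound, use type I with $N=\lfloor\kappa^2/16\rfloor$, and let every delay be maximal. Suppose that $T<(m+D)N$, and regard the output as a last request. Divide time into $N$ periods of length $m+D$. Requests in period $k$ will be answered with $c_{k+1},\ldots,c_N$ deleted.

Assume that $v_j$ and $\sigma_j$ have been chosen for $j<k$. Run the method through period $k$, answering the first $m-1$ requests of the period without $c_k$. The answers to its other requests arrive after the period ends, so all its requests are now determined. Choose $\sigma_k$ different from the indices of those first $m-1$ requests. Choose $v_k$ orthogonal to $v_1,\ldots,v_{k-1}$ and to all points requested so far, which is possible because $n\ge(m+D+1)N$.

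Every point requested in period $k$ has $x_j=0$ for $j\ge k$. By Lemma 4.1(c), all answers agree with those of the complete functions (8). The output has $x_N=0$, so it fails by Lemma 4.1(b). **Q.E.D.**

## 5. Proofs for Random Selection Rules

We begin with the upper bound, in the case $W\le\kappa^2$. Choose $\bar x\in X$ with $f(\bar x)\le f^*+\epsilon/4$. By convexity,

$$f^{r/4}\big(\tfrac34\bar x+\tfrac14u\big)\le\tfrac34f(\bar x)+\tfrac14f^r(u)\le f^*+\epsilon/2.$$

Rename the point $\frac34\bar x+\frac14u$ as $u$. After scaling we have $r/4=8\rho$ and $\epsilon/2=1$. Grouping components cannot increase $f^\delta$, and the factor used in a stage is at most 1. Hence in every stage

$$F^{8\rho}(u)\le F^*+1.\tag{9}$$

We will also use $M\le\kappa^2$, which gives $M\rho^2\le2^{-10}$ and $\log M\le2\log\kappa$.

**Lemma 5.1:** (a) Every model satisfies

$$\Phi(h)+4\rho\sum_i\|s_i\|\le F^*+\tfrac32.$$

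(b) Let the models $h$ and $\tilde h$ differ only in entry $i$, and put $z=z(h)$ and $\tilde z=z(\tilde h)$. Then $\|\tilde z-z\|\le\|\tilde s_i-s_i\|$, and

$$\Phi(\tilde h)-\Phi(h)\ \ge\ (\tilde h_i-h_i)(\tilde z)+\tfrac12\|\tilde z-z\|^2\ \ge\ (\tilde h_i-h_i)(z)-\tfrac12\|\tilde s_i-s_i\|^2.\tag{10}$$

**Proof:** (a) Maximizing $h_i$ over the ball of radius $4\rho$ around $u$ gives $h_i(u)+4\rho\|s_i\|\le F_i^{7\rho}(u)$. Sum over $i$, and use $\Phi(h)\le\sum_ih_i(u)+\frac12$ and Eq. (9).

(b) The first claim holds because the projection is nonexpansive. Strong convexity gives

$$\sum_jh_j(\tilde z)+\tfrac12\|\tilde z\|^2\ge\Phi(h)+\tfrac12\|\tilde z-z\|^2,$$

which is the first inequality in (10). The second follows by completing the square. **Q.E.D.**

The next lemma bounds the length of a visit, its displacement, and its final function value in terms of the gain $G_i$. The norms of the returned subgradients cancel from these bounds.

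**Lemma 5.2:** Let $\|e_i\|\le\rho$. A visit to $i$ from a model $h$ terminates, uses at most $2(k_i+1)$ evaluations, and ends with a model. Moreover:

(a) $G_i\ge k_i\rho^2/2$ and $d_i\le\|\tilde s_i-s_i\|\le k_i\rho$.

(b) $G_i\ge d_i^2/6$.

(c) $\varphi_i\le h_i(z(h))+(k_i+1)\rho\|s_i\|+3G_i+\rho^2$.

**Proof:** We first show that the function $a$ in (6) satisfies $a\le F_i^{3\rho}$ whenever $\tilde h$ is a model. Given $x$, let

$$p=x+(\hat y-y)+\rho g/\|g\|,$$

omitting the last term if $g=0$. Then $\|p-x\|\le3\rho$. If $F_i(\hat y)$ is finite, then

$$a(x)=F_i(\hat y)+g'(p-\hat y)\le F_i(p)\le F_i^{3\rho}(x).$$

If $F_i(\hat y)=\infty$, then $a(x)=\tilde h_i(x)+\rho\,g'(p-\hat y)$. In this case either $g'(p-\hat y)\le0$, so that $a(x)\le\tilde h_i(x)$, or else $F_i(p)=\infty$. This proves the claim. Since (5) is a convex combination, $\tilde h$ remains a model.

Each step changes the slope by at most $\rho$. By (4), (5), and (10), it increases $\Phi$ by at least $\rho^2-\rho^2/2$. Termination follows from Lemma 5.1(a), and part (a) from Lemma 5.1(b). Every test except the last is followed by a step, which gives the count of evaluations.

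(b) The case $k_i=0$ is trivial, so let $k_i\ge1$. At the end of the visit $h_i$ is not effective, so

$$(h_i-\tilde h_i)(y_i)\le k_i\rho^2\le2G_i.$$

The first inequality in (10) then gives $G_i\ge-2G_i+d_i^2/2$.

(c) In the second case of (6), the function $a$ is always effective. Hence $\varphi_i$ is finite, and the failure of (4) in the last test gives

$$\varphi_i+\rho\|g\|-\tilde h_i(y_i)\le\rho\|g-\tilde s_i\|+\rho^2.$$

Thus $\varphi_i\le\tilde h_i(y_i)+\rho\|\tilde s_i\|+\rho^2$. By (10) and part (a),

$$\tilde h_i(y_i)\le h_i(y_i)+G_i\le h_i(z(h))+k_i\rho\|s_i\|+G_i,\qquad\rho\|\tilde s_i\|\le\rho\|s_i\|+2G_i.$$

Combining these relations proves (c). **Q.E.D.**

The following lemma takes the place of a Lipschitz bound.

**Lemma 5.3:** Let $\psi:\Re^n\to(-\infty,\infty]$ be convex, and let $\xi$ be uniform on the sphere of radius $\rho$. For all $y\in\Re^n$ and $\delta>0$,

$$P\Big\{\max\{\psi(y+\xi),\psi(y-\xi)\}<\sup_{\|v\|\le\delta}\psi(y+v)\Big\}\le\frac{2\delta\sqrt n}{\rho}.$$

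**Proof:** Let $\mu$ be the supremum and let $S=\{x\mid\psi(x)<\mu\}$. This set is convex, and we may assume that it is nonempty. It does not contain the ball of radius $2\delta$ around $y$. Indeed, if it did, $\psi$ would be finite on that ball, hence continuous on the ball of radius $\delta$, and it would attain $\mu$ at a point of $S$.

So there is $p\notin S$ with $\|p-y\|\le2\delta$, and a unit vector $v$ with $v'(x-p)\le0$ for all $x\in S$. If both $y\pm\xi$ lie in $S$, then $|v'\xi|\le2\delta$.

Finally, $P\{|v'\xi|\le\theta\rho\}\le\theta\sqrt n$ for all $\theta>0$. For $n\ge3$ this holds because the density of $v'\xi/\rho$ is at most $\sqrt{n/(2\pi)}$, and for $n\le2$ it is checked directly. **Q.E.D.**

We now analyze a stage.

**Lemma 5.4:** Suppose that the initial model of a stage satisfies $\sum_ih_i\ge F^*-10$ on $X$. There is an absolute constant $c_1\ge1$, independent of $c_0$, such that the following hold:

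(a) The stage terminates with probability 1, and its expected number of evaluations is at most $c_1\kappa^2$.

(b) The final model satisfies $\sum_ih_i\ge F^*-5$ on $X$.

(c) We have $\hat x\in X$, and $F(\hat x)\le F^*+2$ with probability at least $1-c_1\kappa^2\,2^{1-L}\sqrt n$.

**Proof:** We first derive some estimates for the records. By (7) and Lemma 5.2(a), the inequality $\sum_i\pi_iG_i\le\rho^2/48$ implies

$$\sum_iG_i\le\frac{M\rho^2}{16},\qquad\sum_ik_i\le\frac M8,\qquad\sum_iw_id_i\le\frac\rho8\sum_iw_i,\qquad\sum_ik_i\|s_i\|\le\frac18\sum_i\|s_i\|.\tag{11}$$

Consider a block whose offsets have norm at most $\rho$. Each record multiplies $\sum_iw_i$ by at most $1+\rho/(8\Delta)\le2^{\rho/(4\Delta)}$. Since $d_i\le\Delta$, it multiplies $w_i$ by at least $2^{d_i/\Delta}$. Comparing $w_i$ with the sum of the weights after $K$ records, we obtain

$$\frac1K\sum_{\text{records}}d_i\le\frac{\Delta\log M}{K}+\frac\rho4\le\frac\rho2.\tag{12}$$

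The next offsets therefore also have norm at most $\rho$. By induction, Lemma 5.2 applies throughout the stage.

(a) The value $\Phi$ never decreases and starts at no less than $F^*-10$. By Lemma 5.1(a), its total increase is at most 12. By Lemma 5.2(b), at most $72/\Delta^2$ quiet sweeps lead to an adoption. So the number of quiet sweeps is at most

$$Q=KL+72/\Delta^2\le L+328W.$$

The condition $W\le\kappa^2$ implies $L\le\kappa^2$, and hence $L\le(\kappa L)^{2/3}\le W$. Therefore $MQ\le329\kappa^2$.

Given the history at the start of an iteration, let $\bar G_i$ be the expected gain of a complete visit to $i$. Call the iteration *active* if $\sum_i\pi_i\bar G_i>\rho^2/96$. An active iteration increases $\Phi$ by at least $\rho^2/192$ in conditional expectation. Hence the expected number of active iterations is at most $2304/\rho^2$.

In an inactive iteration, Markov's inequality shows that complete visits to all indices would satisfy $\sum_i\pi_iG_i\le\rho^2/48$ with probability at least $1/2$. By (11), a sweep made of such visits is not abandoned. So an inactive iteration produces a quiet sweep with probability at least $1/(4M)$, and the expected number of inactive iterations is at most $4MQ$.

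The expected number of iterations is thus $O(\kappa^2)$. A sweep has at most $2M+1$ tests, so sweeps cost at most 3 evaluations per iteration in expectation. A single visit costs at most $2+2k_i$ evaluations, and the steps of all adopted visits number at most $24/\rho^2$. This proves (a).

(b) Let $\Phi_{\rm end}$ be the final value of $\Phi$. For every record, Lemma 5.2(c) and Eq. (11) give

$$\sum_i\varphi_i\le\sum_ih_i(z)+\tfrac98\rho\sum_i\|s_i\|+\tfrac{19}{16}M\rho^2\le\Phi(h)+2\rho\sum_i\|s_i\|+\tfrac12.$$

Bounding $\sum_i\|s_i\|$ by Lemma 5.1(a), and using $\Phi(h)\le\Phi_{\rm end}\le F^*+\frac32$, we obtain

$$\sum_i\varphi_i\le\tfrac12(\Phi_{\rm end}+F^*)+\tfrac54\le F^*+2.\tag{13}$$

Let $\langle\cdot\rangle$ denote the weighted average over records that defines $\hat x=\langle z\rangle\in X$, and let $\hat x_i=\langle y_i+e_i\rangle$. Let $q_i^l$ be the average of $y_i-z$ in block $l$, with $q_i^0=0$. The offset in block $l$ is $-2q_i^{l-1}$, so

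$$\hat x_i-\hat x=\frac1{1-2^{-L}}\sum_{l=1}^L2^{-l}\big(q_i^l-2q_i^{l-1}\big)=\frac{2^{-L}q_i^L}{1-2^{-L}}.$$

By (12), it follows that

$$\|\hat x_i-\hat x\|\le\delta,\qquad\text{where }\delta=2^{-L}\rho.\tag{14}$$

Convexity gives $F_i(y_i+e_i)\le\varphi_i$ for each record, and hence $F_i(\hat x_i)\le\langle\varphi_i\rangle$. For every $i$, the point $(\hat x+u)/2\in X$ is the midpoint of $\hat x_i$ and $u+\hat x-\hat x_i$. Therefore, by (9), (13), and (14),

$$2F^*\le\sum_iF_i(\hat x_i)+F^\delta(u)\le\tfrac12(\Phi_{\rm end}+F^*)+\tfrac54+F^*+1.$$

Thus $\Phi_{\rm end}\ge F^*-\frac92$. Since $\frac12\|x\|^2\le\frac12$ on $X$, part (b) follows.

(c) Call a test *sound* if $F_i(\hat y)\ge F_i^\delta(y+e_i)$. By Lemma 5.3, each test is unsound with conditional probability at most $2^{1-L}\sqrt n$, given the preceding history. By part (a), the expected number of unsound tests in the whole stage is at most $c_1\kappa^2\,2^{1-L}\sqrt n$.

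If all tests are sound, then (14) and convexity give

$$F_i(\hat x)\le\big\langle F_i(y_i+e_i+\hat x-\hat x_i)\big\rangle\le\big\langle F_i^\delta(y_i+e_i)\big\rangle\le\langle\varphi_i\rangle.$$

Summing over $i$ and using (13) proves (c). **Q.E.D.**

**Proof of Prop. 3.1:** Take $c_0=8c_1$. If $W>\kappa^2$, iteration (2) takes time at most $2(mW+D\kappa^2)$, which is within the asserted bound. So let $W\le\kappa^2$.

Consider first the construction of the initial model, with $F_i$ the unscaled group sums. The numbers $F_i^{2\rho}(u)-F_i(u)$ are nonnegative, and by (9) their sum is at most 1. So the subgradients of $F_i$ at $u$ have norm at most $1/(2\rho)$, and $F_i\ge F_i(u)-1/\rho$ on $X$. For $x\in X$ and nonzero $g\in\partial F_i(x)$, the subgradient inequality at the point $u+2\rho g/\|g\|$ gives

$$g'(x-u)\ge2\rho\|g\|+F_i(x)-F_i(u)-1\ge2\rho\|g\|-2/\rho.$$

Hence $g'(x-u)\ge\rho\|g\|$ if $\|g\|\ge2/\rho^2$. The same holds if $F_i(x)=\infty$, because $F_i(u+\rho g)$ is finite.

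Each move of $x$ therefore decreases $\|x-u\|^2$ by at least $\rho^2$, and the construction uses at most $M+\rho^{-2}$ evaluations. The resulting linearizations form a model, and on $X$ they satisfy

$$h_i\ge F_i(u)-1/\rho-4/\rho^2,\qquad\text{so that}\qquad\sum_ih_i\ge F^*-5M/\rho^2.$$

After multiplication by $2^{-J}$, the hypothesis of Lemma 5.4 holds. By part (b) of that lemma, it holds again after each doubling. In the last stage $F=f$, so part (c) shows that $f(\hat x)\le f^*+\epsilon$ with probability at least $3/4$.

Since $J=O(\log\kappa)$, the expected total number of evaluations is $O(\kappa^2\log\kappa)$. Stopping at four times this bound reduces the probability of success by at most $1/4$. Each evaluation takes time at most

$$\lceil m/M\rceil+D\le D+1+2mW/\kappa^2.$$

The total time is thus $O\big(((D+1)\kappa^2+mW)\log\kappa\big)$, and the result follows from $L=O(\log(n\kappa))$. **Q.E.D.**

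We turn to the lower bounds, with the notation of Section 4.

**Proof of Prop. 3.2:** Let every delay be maximal. We show that the probability of success is less than $1/2$ in each of the following cases, which together imply the result:

- Type I, with $N=\lfloor\min\{\kappa^2/16,\ ((\kappa\log n)/16)^{2/3}\}\rfloor$ and $T\le mN/64$.
- Type II, with $N=\lfloor\kappa^2/16\rfloor$ and $T<(D+1)N$.

In both cases $N\ge1$. Choose $v_1,\ldots,v_N$ uniformly among orthonormal systems. For type I, choose the $\sigma_k$ independently and uniformly. It suffices to bound the probability of success on this random problem with the method's own random choices fixed. We regard the output as a request at time $T+1$.

Run the method against the following simulation. Each time has a *level*, initially 1. A request $(i,x)$ at level $k$ is answered with $c_{k+1},\ldots,c_N$ deleted. If $k\le N$ and $i=\sigma_k$, the request is a *hit*. The level becomes $k+1$ when the answer to the first hit at level $k$ arrives.

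Until that moment, no available answer involves $v_k,\ldots,v_N$. So the event that time $t$ has level $k$, and the point $x$ requested then, are determined by the indices $\sigma$ and by $v_1,\ldots,v_{k-1}$. Given these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. If $\|x\|<5$, Chebyshev's inequality gives

$$P\{|v_j'x|>\tau\}\le\frac{50}{n\tau^2}.$$

Let $E$ be the event that some request of norm less than 5, at some level $k$, has $|x_j|>\tau$ for some $j\ge k$. Then

$$P(E)\le\frac{50(T+1)N}{n\tau^2}.\tag{15}$$

For type II, $\tau^{-2}=100N^3$. For type I, we have $1-\gamma\ge4^{-\gamma}$ and $\gamma N=2N^{3/2}/\kappa\le(\log n)/8$, so

$$\tau^{-2}\le16N^3\,2^{4\gamma N}\le16N^3\sqrt n.$$

In both cases $T+1\le2(m+D)N$, and (15) yields

$$P(E)\le10^4(m+D)N^5/\sqrt n<1/8.$$

Outside $E$, Lemma 4.1(c) shows that the simulated run is the true run. By Lemma 4.1(b), the method then fails unless it reaches level $N+1$.

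For type II, each level lasts at least $D+1$ time units, so level $N+1$ is not reached by time $T+1$.

For type I, call a level *short* if one of its first $\lfloor m/32\rfloor$ requests is a hit. Until the first hit at level $k$, the requests are those that would be made if $c_k$ were absent, and the latter do not depend on $\sigma_k$. So each level is short with probability at most $1/32$. Reaching level $N+1$ with $T\le mN/64$ requires at least $N/2$ short levels. By Markov's inequality, this has probability at most $1/16$.

In both cases the probability of success is at most $1/8+1/16$. **Q.E.D.**

**Proof of Corollary 3.1:** The indicator functions of the $C_i$ satisfy Assumption 2.1 with $\epsilon=1$, and a successful output lies in every $C_i$. This gives the upper bounds.

For the lower bounds, take $C_i=\{x\mid f_i(x)=0\}$ with $f_i$ as in (8). These sets contain the ball of radius $r$ around $u$. An answer for $f_i$ supplies a separation answer for $C_i$, and a common point in $X$ has $f=0$. So any method for the feasibility problem solves the problems used in the proofs of Props. 2.1 and 3.2. **Q.E.D.**

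**Proof of Prop. 3.3:** Let $X$ be the unit ball and $N=\lfloor\kappa^2/16\rfloor$. Take a uniformly random orthonormal system $v_{ik}$, with $i\le m$ and $k\le N$. Put

$$b=(mN)^{-1/2},\qquad\tau=\frac b{8N},\qquad u=b\sum_{i,k}v_{ik},\qquad\epsilon=r\sqrt m,$$

$$f_i(x)=\max\Big\{0,\ 4\|x\|-8,\ \max_{k\le N}\big(b-v_{ik}'x-3k\tau\big)\Big\}.$$

Then $f^*=0$, and for $\|v\|\le r$ we have

$$f(u+v)\le\sum_i\max_k|v_{ik}'v|\le\epsilon.$$

Suppose that $T<mN/2$, and again regard the output as a last request. Simulate the method by answering its $k$th request to component $i$ with the pieces beyond the $k$th deleted. For $k\le N$, say that this answer reveals $v_{ik}$. Each request depends only on vectors revealed earlier. As in (15), the probability that some request of norm less than 5 has an inner product exceeding $\tau$ in absolute value with an unrevealed vector is at most

$$\frac{50(T+1)mN}{n\tau^2}\le\frac{3200\,m^3N^5}{n}<\frac18.$$

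Outside this event the simulated answers are the true ones, by the argument of Lemma 4.1(c) for type II. More than $m/2$ components receive fewer than $N$ requests. For each of them $v_{iN}$ is unrevealed, so an output $x\in X$ has $f_i(x)\ge b-(3N+1)\tau\ge b/2$. Hence

$$f(x)>\frac{mb}4=\frac{\sqrt m}{4\sqrt N}\ge\epsilon,$$

and the method fails. **Q.E.D.**

## REFERENCES

1. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Stochastic Bias-Reduced Gradient Methods, *Advances in Neural Information Processing Systems* (2021).
2. Y. Carmon and D. Hausler, Distributionally Robust Optimization via Ball Oracle Acceleration, arXiv:2203.13225 (2022).
3. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss, *Conference on Learning Theory* (2021).
4. P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, Electrical Flows, Laplacian Systems, and Faster Approximation of Maximum Flow in Undirected Graphs, *ACM Symposium on Theory of Computing* (2011).
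5. K. L. Clarkson, Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, *J. of the ACM* **42** (1995) 488–499.
6. B. Grimmer, Convergence Rates for Deterministic and Stochastic Subgradient Methods Without Lipschitz Continuity, *SIAM J. on Optimization* **29** (2019) 1350–1365.
7. S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, and P. Richtárik, Clip21: Error Feedback for Gradient Clipping, arXiv preprint (2023).
8. D. Kovalev, Stochastic Non-Smooth Convex Optimization with Unbounded Gradients, arXiv:2605.15522 (2026).
9. S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, Block-Coordinate Frank-Wolfe Optimization for Structural SVMs, *International Conference on Machine Learning* (2013).
10. X. Li, L. Zhao, D. Zhu, and A. M.-C. So, Revisiting Subgradient Method: Complexity and Convergence Beyond Lipschitz Continuity, arXiv:2305.14161 (2023).
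11. V. V. Mai and M. Johansson, Stability and Convergence of Stochastic Gradient Clipping: Beyond Lipschitz Continuity and Smoothness, arXiv:2102.06489 (2021).
12. A. Nedić and D. P. Bertsekas, Incremental Subgradient Methods for Nondifferentiable Optimization, *SIAM J. on Optimization* **12** (2001) 109–138.
13. A. Nedić, D. P. Bertsekas, and V. S. Borkar, Distributed Asynchronous Incremental Subgradient Methods, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor, and S. Reich, Eds. (Elsevier, Amsterdam, 2001) 381–407.
14. A. Nemirovski, On Parallel Complexity of Nonsmooth Convex Optimization, *J. of Complexity* **10** (1994) 451–463.
15. Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, 2004).
16. S. Shalev-Shwartz and T. Zhang, Stochastic Dual Coordinate Ascent Methods for Regularized Loss Minimization, *J. of Machine Learning Research* **14** (2013) 567–599.
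17. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions* (Springer-Verlag, Berlin, 1985).
18. B. Woodworth and N. Srebro, Tight Complexity Bounds for Optimizing Composite Objectives, arXiv:1605.08003 (2016).
19. B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, Graph Oracle Models, Lower Bounds, and Gaps for Parallel Stochastic Optimization, arXiv:1805.10222 (2018).
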